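# When censored regression rank scores have the wrong sign: sharp conditions under local alternatives and examples of inconsistency

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Censored data; local power; quantile regression; rank score; stochastic order.

*MSC 2020:* Primary 62N03; secondary 62G10.

*Abstract:* We study the censored regression rank-score tests of Sun & He (2022) when a scalar covariate increases every conditional quantile in a correctly specified, regular linear quantile model. Under local alternatives that never increase the hazard, the mean of the score is at least one half of its complete-data form evaluated on the risk set, and this constant is sharp. A positive local effect gives the correct sign in all models with nondecreasing hazards if and only if it is nondecreasing up to the tested level. For a binary treatment with common covariate support, the local sign is always correct if and only if the nuisance design is saturated. Every other such design, randomized or not, admits a constant treatment effect and a covariate-dependent censoring law against which the regional tests are inconsistent, for any critical values bounded away from zero. An explicit six-cell example shows the same failure with censoring independent of all other variables.

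## 1. INTRODUCTION

Regression quantiles (Koenker & Bassett, 1978) describe how a covariate acts on each part of a response distribution. The dual rank scores of Gutenbrunner & Jurečková (1992) test for such effects using only the null fit. With complete data, the local mean of the score at level $\tau$ is a positive multiple of the tested coefficient at that level; see Gutenbrunner et al. (1993) and Koenker & Machado (1999).

Wang & Fygenson (2009) developed rank-score tests for fixed censoring. For random censoring, the standard estimators are the sequential ones of Portnoy (2003) and Peng & Huang (2008). Their large-sample theory was developed further by Portnoy & Lin (2010), Volgushev, Wagener & Dette (2014), and He et al. (2022). Sun & He (2022) used redistribution of mass to define censored rank scores and to test for an effect in a region $[\tau_a,\tau_b]$. Their theorems concern the null distribution and its bootstrap approximation, and they examine power by simulation.

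This article asks how far that theory can be extended to a guarantee of power. It would be no surprise if effects of opposite signs cancelled, so we consider only effects that are positive at all levels.

The closest earlier result that we know concerns two samples without covariates. Gill (1980) showed that weighted log-rank tests are consistent against ordered hazards, and against stochastically ordered distributions when the limiting weight is nonincreasing. We show that the local version of the first property survives adjustment for covariates by censored quantile regression, while the second does not.

Related failures are known for misspecified Cox score tests under the null hypothesis (DiRienzo & Lagakos, 2001). They are also known for linear estimators that give negative weight to heterogeneous effects (de Chaisemartin & D'Haultfœuille, 2020), where saturation plays a similar role (Blandhol et al., 2022). In our examples the full model is correct, the effect can be the same for every subject, and the failure disappears without censoring.

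Our main contributions are characterizations of the effect profiles and of the designs for which the local sign is guaranteed, a sharp lower bound on the local mean, and fixed alternatives against which the tests are inconsistent. Our linearization follows Peng & Huang (2008) and Portnoy & Lin (2010). The lower bound uses a storage function in the sense of Willems (1972), and the construction showing its sharpness imitates the slow charging of a capacitor.

Section 2 gives the setting and the results, Section 3 an explicit example, and Section 4 some concluding comments. Proofs are in the Appendix.

## 2. METHODOLOGY AND MAIN RESULTS

### 2.1. Problem Setting

We observe $n$ independent copies of $(Y,\Delta,x)$, where $Y=\min(T,C)$, $\Delta=\mathbb I(T\le C)$, and $T$ and $C$ are independent given $x=(x_1,x_2)$. We allow $C=\infty$. The first coordinate of $x_1\in\mathbb R^p$ is one, $x_2$ is scalar, and
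$$Q_T(u\mid x)=x_1^T\beta_1(u)+x_2\beta_2(u),\qquad 0<u<1.$$
The null hypothesis is $H_0:\beta_2\equiv0$. We fix $0<\tau_a<\tau_b<\tau_U<1$.

The null model is fitted on a grid $t_0<t_1<\cdots$ ending at $\tau_U$. Let $\tilde\beta$ be the linear interpolant of the fit. Let $\hat\tau_i$ be the first level at which $x_{i1}^T\tilde\beta(\cdot)\ge Y_i$, or $\tau_U$ if there is none. The scores of Sun & He (2022) can be written as
$$\hat a_i(\tau)=1-\hat w_i(\tau)\,\mathbb I\{Y_i<x_{i1}^T\tilde\beta(\tau)\},\qquad \hat w_i(\tau)=\Delta_i+(1-\Delta_i)\frac{(\tau-\hat\tau_i)_+}{1-\hat\tau_i}.\tag{1}$$
With $\hat x_{i2}$ the least squares fit of $x_{i2}$ on $x_{i1}$, put
$$S(\tau)=n^{-1/2}\sum_i(x_{i2}-\hat x_{i2})\hat a_i(\tau).$$
Their statistics $\mathcal T_1$ and $\mathcal T_2$ are the Riemann-sum versions of $(\int_{\tau_a}^{\tau_b}S)^2$ and $\int_{\tau_a}^{\tau_b}S^2$, divided by $n^{-1}\sum_i(x_{i2}-\hat x_{i2})^2$.

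We describe a null model by its hazard and censoring distribution at the $u$th conditional quantile:
$$\lambda(u,x)=\frac1{(1-u)\,x_1^T\beta_1'(u)},\qquad G(u,x)=\mathbb P\{C\le x_1^T\beta_1(u)\mid x\},\qquad \bar G=1-G.$$
Conversely, a positive $\lambda$ whose reciprocal is linear in $x_1$ determines $\beta_1$ up to a constant. We call a null model *regular* if it satisfies (C1)–(C3) below. All limit statements also assume (C4).

(C1) The support of $x$ is compact, and $\mathbb E(xx^T)$ is positive definite.

(C2) The derivative $\beta_1'$ is locally Lipschitz on $(0,1)$, and $x_1^T\beta_1'(u)$ is bounded below by a positive constant.

(C3) The conditional distribution function $H(\cdot\mid x)$ of $C$ is Lipschitz, uniformly in $x$. Moreover, $G(u_0,\cdot)=0$ for some $u_0>0$, and $\sup_xG(\tau_U,x)<1$.

(C4) The levels $0<t_0<t_1<\min(u_0,\tau_a)$ are fixed, the largest grid spacing above $t_1$ is $o(n^{-1/4})$, and
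$$\max_j\Big\|\sum_i x_{i1}\{\hat a_i(t_j)-1+t_j\}\Big\|=o_p(n^{1/2}).$$

The absence of censoring at the lowest levels is also assumed by Sun & He (2022). Portnoy's estimator, in the form of their Equation (7), satisfies the display in (C4) by the subgradient condition, because at most $p$ observations are fitted exactly.

### 2.2. The Local Mean of the Score

Consider the alternatives $\beta_2=n^{-1/2}h$, where $h$ is Lipschitz on $[0,1]$, with $\beta_1$ and the law of $(x,C)$ held fixed. Define $c(u)\in\mathbb R^p$ and $s(u)\in\mathbb R$ by
$$r(u,x)=\lambda(u,x)\{h(u)x_2-x_1^Tc(u)\},$$
$$\mathbb E\left[x\Big\{\bar G(\tau,x)r(\tau,x)+\int_0^\tau r(u,x)\,dG(u,x)\Big\}\right]=\binom{0}{s(\tau)},\qquad 0<\tau\le\tau_U.\tag{2}$$
The first $p$ rows form a linear Volterra equation for $c$ with a positive definite leading matrix. The solution is therefore unique and locally Lipschitz. Writing a dot for the derivative in the level, we have almost everywhere
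$$\mathbb E(x\bar G\dot r)=(0,\dot s)^T.\tag{3}$$

**Theorem 1.** *In a regular model, under $\beta_2=n^{-1/2}h$, the process $S(\tau)$ converges weakly on $[\tau_a,\tau_b]$ to $Z(\tau)+(1-\tau)s(\tau)$. Here $Z$ is a centred Gaussian process whose law does not depend on $h$.*

A natural benchmark for $s(\tau)$ is $J(\tau)h(\tau)$, where
$$J(\tau)=\min_{c}\mathbb E\{\lambda(\tau,x)\bar G(\tau,x)(x_2-x_1^Tc)^2\}>0.$$
If there is no censoring below $\tau$, then (2) gives $s(\tau)=J(\tau)h(\tau)$. Otherwise the integral in (2) carries forward the residuals of the null fit from the levels at which subjects were censored.

### 2.3. Effects with a Guaranteed Sign

To first order, the alternative lowers the cumulative hazard at the $u$th null quantile by $n^{-1/2}x_2\lambda(u,x)h(u)$. Thus $h>0$ expresses stochastic ordering, and a nondecreasing $\lambda h$ expresses ordering of the hazards.

**Theorem 2.** *Let $h$ be positive and Lipschitz.*

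*(a) Let $\tau\le\tau_U$. Suppose that, in a regular model, $\lambda(\cdot,x)h(\cdot)$ is nondecreasing on $(0,\tau]$ for every $x$. Then*
$$s(\tau)\ge\tfrac12J(\tau)h(\tau).$$
*The constant $1/2$ cannot be increased.*

*(b) Let $\lambda_0(u)$ be the hazard at level $u$ of any single distribution satisfying (C2). Suppose that $\lambda_0h$ fails to be nondecreasing on $(0,\tau_a)$. Then there is a regular model in which $s<0$ throughout $[\tau_a,\tau_b]$ and:*

- *$x_1=(1,g,z)$, with $g$ binary and $z$ uniform;*
- *$x_2$ is a fair coin independent of $x_1$;*
- *$\lambda=\lambda_0$ when $g=0$, and $\lambda/\lambda_0$ is nondecreasing when $g=1$.*

Part (a) holds whatever the dimension, the heterogeneity and the amount of censoring. In part (b), an arbitrarily small decrease of $\lambda_0h$ suffices. Together they give an exact answer for the class with nondecreasing hazards, which includes regular models with log-concave conditional densities.

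**Corollary 1.** *Let $h$ be positive and Lipschitz, and let $0<\tau<\tau_U$. Then $s(\tau)>0$ in every regular model with nondecreasing conditional hazards if and only if $h$ is nondecreasing on $(0,\tau]$.*

### 2.4. Designs with a Guaranteed Sign

We call the nuisance design *saturated* if the support of $x_1$ has exactly $p$ points, so that the null fit is stratified.

**Theorem 3.** *(a) In a regular model, $s\ge Jh$ on $(0,\tau_U]$ for every Lipschitz $h\ge0$ if any one of the following holds:*

1. *The nuisance design is saturated.*
2. *The null model is a location–scale model, that is, $\lambda(u,x)=\lambda_0(u)v(x_1)$.*
3. *$\mathbb E(x_2\mid x_1)$ is linear in $x_1$, and $G$ does not depend on $x_2$.*

*(b) Let the law of $x$ satisfy (C1), with $x_2\in\{0,1\}$ and with $x_1$ having the same support in both arms. Suppose that the nuisance design is not saturated. For every $\kappa>1$ there is a regular model with this covariate law such that:*

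- *$\lambda(u,x)\le\kappa\lambda(u,x')$ for all $u,x,x'$;*
- *$\lambda=1$ at all levels above some $\tau_*<\tau_a$;*
- *$s<0$ throughout $[\tau_a,\tau_b]$ for $h\equiv1$.*

For a binary treatment with common support, saturation is therefore necessary and sufficient for the sign to be correct in every regular model. A randomized trial with one three-level covariate entered linearly already fails, and an arbitrarily small departure from homoscedasticity is enough. By condition 3, such a trial must have censoring that depends on the arm.

### 2.5. Inconsistency

For a given model and $\gamma\in[0,1]$, let $P_\gamma$ be the model in which each censoring time is independently replaced by $\infty$ with probability $1-\gamma$.

**Theorem 4.** *Consider a regular model in which $\lambda(u,x)$ does not depend on $u$ above some $\tau_*<\tau_a$, and in which $s(\tau_a)<0$ for $h\equiv1$.*

*(a) There is a $\gamma\in(0,1)$ such that, in $P_\gamma$ and for every real $t$, the process $S$ has the same weak limit on $[\tau_a,\tau_b]$ under $\beta_2\equiv t/\sqrt n$ as under $H_0$.*

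*(b) For every sufficiently small $\varepsilon>0$ there is a $\gamma\in(0,1)$ such that, in $P_\gamma$ and under the fixed alternative $\beta_2\equiv\varepsilon$, the process $S$ converges weakly on $[\tau_a,\tau_b]$ to a centred Gaussian process. For any critical values bounded away from zero, the powers of $\mathcal T_1$ and $\mathcal T_2$ then have upper limits less than one.*

*(c) In the original model, under $\beta_2\equiv\varepsilon$ with $\varepsilon>0$ sufficiently small, $\sup_{[\tau_a,\tau_b]}S\to-\infty$ in probability.*

Theorem 4 applies to the models of Theorem 3(b). Those models have finite Fisher information for location, so the alternatives in (a) are contiguous. Bootstrap critical values that are consistent under $H_0$ therefore keep the same limits.

Since the whole limit process in (a) is unchanged, taking a supremum over the region or reweighting its levels does not help. Neither does weighting the summands of $S(\tau)$ by the conditional density at level $\tau$, which is the same for all subjects in these models.

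**Remark 1.** The data do contain the information needed to detect the effect. Suppose that the unrestricted fit satisfies (C4) with $x$ in place of $x_1$. The proof of Theorem 1 applies to it, and the corresponding equation (2) is solved by $r=0$. Hence $\sqrt n\hat\beta_2$ converges to $h$ plus a centred Gaussian process.

**Remark 2.** Sun & He (2022) assume a smooth, positive censoring density. The models in Theorem 3(b) can be taken smooth, and one can add light independent censoring with a smooth positive density above level $u_0$, held fixed as $\gamma$ varies. The strict signs at $\gamma=0$ and $\gamma=1$ persist, so the proof of Theorem 4 still applies.

## 3. AN EXAMPLE: THREE CENTRES AND TWO PERIODS

Three centres enrol subjects in periods $z\in\{0,1\}$, and the six cells are equally likely. The vector $x_1$ contains an intercept, two centre indicators and $z$. Under $H_0$, the hazard in each centre is constant on an early interval of levels, and again constant at all levels above some $\tau_*<\tau_a$. The two pieces are joined smoothly, with a logistic lower tail.

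| Centre | Treatment $x_2$ | Early hazard $\lambda_1$ | Late hazard $\lambda_2$ | $\bar G_1$, the value of $\bar G$ after the early interval |
|---|---|---|---|---|
| A | $z$ | 15 | 1 | 1 |
| B | $1-z$ | 1 | 15 | 1 |
| O | 0 | $\rho$ | 1 | 1/3 |

This censoring can be made independent of $(T,x)$. Shift the survival times in centre O to the right, until its early interval lies beyond the $\tau_U$-quantiles of A and B. Let $C$ be uniform on that time interval with probability $2/3$, and infinite otherwise.

Take $h\equiv1$. Let $\psi$ and $\phi$ be the least squares residuals of $x_2$ on $x_1$ with weights $\lambda_1$ and $\lambda_2\bar G_1$, respectively. With $\theta=1,-1,0$ in centres A, B, O,
$$\psi=\Big(\theta-\frac{14}{16+\rho}\Big)\Big(z-\frac12\Big),\qquad \phi=\Big(\theta+\frac67\Big)\Big(z-\frac12\Big).$$
By (2) and (3), $r=\lambda_1\psi$ throughout the early interval. The first $p$ rows of (2) vanish, so we may replace $x_2$ by $\phi$ in the last row. For every $\tau\in[\tau_a,\tau_b]$, this gives
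$$s(\tau)=\mathbb E(\lambda_2\bar G_1\phi^2)+\mathbb E\{(1-\bar G_1)\lambda_1\psi\phi\}=\frac13-\frac{2\rho}{3(16+\rho)}=\frac{16-\rho}{3(16+\rho)}.$$

At $\rho=16$ the tests have no local power against a constant shift, and for $\rho>16$ the score has the wrong sign. Without censoring, $s=19/51$ for every $\rho$. Applying Theorem 4 with $\rho>16$ gives inconsistency against a fixed constant shift, with censoring still independent of $(T,x)$.

## 4. CONCLUDING REMARKS

Censored rank scores computed from the null fit detect local alternatives with ordered hazards. Ordered quantiles are not enough, even when their difference is constant. In the correctly specified model, the direction of an effect can instead be read from the unrestricted fit.

These are worst-case results. The constructions for Theorems 2 and 3 may need heavy censoring and large changes of hazard across levels, and they do not show how often reversal occurs in practice. Our positive results concern local alternatives and a single tested covariate.

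## APPENDIX A: PROOFS

Under a fixed alternative the null fit is misspecified, so we first expand the scores around a general path.

Let $b:[t_0,\tau_U]\to\mathbb R^p$ have a Lipschitz derivative, with $x_1^Tb'$ bounded below by a positive constant, and put $y(t)=x_1^Tb(t)$. Let $V$ be the level at which $y$ reaches $C$, with $V=\infty$ if there is none. Let $w(t)$ and $a(t)$ be the quantities in (1) computed from $b$. Write $\bar F$ for the conditional survival function of $T$, $\mathbb P_n$ for the sample average, and
$$\eta(t)=\frac{a(t)}{1-t}-1,\qquad R(t,x)=\frac{\bar F(y(t)\mid x)}{1-t},\qquad G_b(t,x)=H(y(t)\mid x).$$
When $G_b(t_0,\cdot)=0$, conditioning on $V$ gives
$$\mathbb E\{\eta(t)\mid x\}=\bar G_b(t)\{R(t)-1\}+\int_{t_0}^t(R-1)\,dG_b=R(t_0)-1+\int_{t_0}^t\bar G_b\,dR.\tag{A1}$$

**Lemma 1.** *Assume (C1), (C4), and (C3) with $G_b$ in place of $G$. Let the conditional density of $T$, which may depend on $n$, converge uniformly to $f$ in a neighbourhood of fixed width of the curves $y(\cdot)$. Suppose that $f$ is bounded, bounded away from zero and uniformly Lipschitz there, and that $\sup_t\|\mathbb E\{x_1\eta(t)\}\|=O(n^{-1/2})$.*

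*Then $d_n=\sqrt n(\tilde\beta-b)$ is $O_p(1)$ and*
$$\sqrt n\,\mathbb P_nx\Big\{\frac{\hat a(t)}{1-t}-1\Big\}=\sqrt n\,\mathbb P_nx\eta(t)-B(t)d_n(t)-\int_{t_1}^t\Gamma(u)d_n(u)\,du+o_p(1),\tag{A2}$$
*both uniformly on $[t_1,\tau_U]$, where, under the limiting law,*
$$B(t)=\frac{\mathbb E\{xx_1^Tf(y(t)\mid x)\bar G_b(t,x)\}}{1-t},\qquad \Gamma(t)=\frac{\mathbb E\{xx_1^T\bar F(y(t)\mid x)H'(y(t)\mid x)\}}{(1-t)^2}.$$

*Proof.* The half-space indicators and the monotone family $\{a(t)\}$ are bounded VC classes. The associated empirical processes are therefore bounded in probability and asymptotically equicontinuous, uniformly in the underlying law (van der Vaart & Wellner, 1996, Section 2.8). Below, $K$ denotes a constant.

*Step 1: the rate.* By (C4) and the assumption on $\mathbb E(x_1\eta)$, uniformly over grid points $t$,
$$\mathbb P_nx_1\hat w(t)\big[\mathbb I\{Y<x_1^T\tilde\beta(t)\}-\mathbb I\{Y<y(t)\}\big]=\mathbb P_nx_1\{w(t)-\hat w(t)\}\mathbb I\{Y<y(t)\}+O_p(n^{-1/2}).$$
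Take the inner product with $d=\tilde\beta(t)-b(t)$. Every summand on the left becomes nonnegative, so the censored ones may be dropped. For fixed $d$, the expectation of what remains is at least a positive multiple of $\|d\|\min(\|d\|,1)$. Hence
$$\min(\|d\|,1)\le O_p(n^{-1/2})+K\,\mathbb P_n(1-\Delta)\mathbb I(V<t)\,|\hat\tau\wedge t-V|.\tag{A3}$$
The last term vanishes for $t\le u_0$, which proves the rate at those grid points. In particular, with probability tending to one, no censored observation has $\hat\tau_i\le t_1$.

Put $e(t)=\min\{1,\sup_{[t_1,t]}\|\tilde\beta-b\|\}$. For a censored observation with $V_i<t$, either the fitted curve equals $Y_i$ at $\hat\tau_i\le t$, or $x_{i1}^T\tilde\beta(t)<Y_i<x_{i1}^Tb(t)$. In both cases
$$|\hat\tau_i\wedge t-V_i|\le Ke(\hat\tau_i\wedge t).$$

Suppose that $e(t')=O_p(n^{-1/2})$, and let $t$ be the last grid point not exceeding $t'+\delta$. With probability tending to one, all censored observations with $V_i\le t'-\delta$ have $\hat\tau_i\le t'$, so they contribute $O_p(n^{-1/2})$ to (A3). The remaining ones form a fraction at most $K\delta+o_p(1)$ of the sample. The interpolation error of $b$ is $o(n^{-1/2})$. Maximizing (A3) over the grid points up to $t$ therefore gives
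$$e(t)\le O_p(n^{-1/2})+\{K\delta+o_p(1)\}e(t).$$
For a small fixed $\delta$, finitely many such steps give $e(\tau_U)=O_p(n^{-1/2})$.

*Step 2: the expansion.* Consider the difference between the left side of (A2) and $\sqrt n\,\mathbb P_nx\eta(t)$. By equicontinuity and a Taylor expansion, the uncensored observations contribute $-B(t)d_n(t)+o_p(1)$.

By Step 1, each censored score changes by $O_p(n^{-1/2})$, uniformly. Only $o_p(n)$ censoring times lie within $O_p(n^{-1/2})$ of $y(t)$. The censored observations thus contribute
$$\mathbb P_n\,x(1-\Delta)\mathbb I(V<t)\frac{\sqrt n(\hat\tau-V)}{(1-V)^2}+o_p(1).\tag{A4}$$
The summands are uniformly $O_p(1)$, so (A4) is asymptotically equicontinuous in $t$. The first $p$ rows of $B$ form a continuous invertible matrix, and (C4) then shows that $d_n$ is asymptotically equicontinuous too.

The crossing equation $x_1^T\tilde\beta(\hat\tau)=x_1^Tb(V)$ now gives
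$$\sqrt n(\hat\tau-V)=-\frac{x_1^Td_n(V)}{x_1^Tb'(V)}+o_p(1),$$
uniformly over all but $o_p(n)$ of the terms in (A4). Given $x$, the censored $V$ have subdensity $\bar F(y\mid x)H'(y\mid x)x_1^Tb'$. The law of large numbers, applied uniformly over compact sets of continuous functions, turns (A4) into $-\int_{t_1}^t\Gamma d_n+o_p(1)$. ■

By equicontinuity, the display in (C4) extends to all $t\in[t_1,\tau_U]$. The residuals $x_{i2}-\hat x_{i2}$ sum to zero, and $\hat x_{i2}$ is linear in $x_{i1}$ with $O_p(1)$ coefficients. Consequently,
$$\text{the left side of (A2) equals }\big(0,\;S(t)/(1-t)\big)^T+o_p(1).\tag{A5}$$

*Proof of Theorem 1.* Apply Lemma 1 with $b=\beta_1$. Here $R-1=n^{-1/2}\lambda hx_2+O(n^{-1})$. By (A1), $\sqrt n\,\mathbb P_nx\eta$ converges to a Gaussian process with the null covariance and with mean
$$\mathbb E\Big[x\Big\{\bar G\lambda hx_2+\int_0^t\lambda hx_2\,dG\Big\}\Big].$$
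Also $B=\mathbb E(xx_1^T\lambda\bar G)$ and $\Gamma=\mathbb E(xx_1^T\lambda\dot G)$. By (A5), the first $p$ rows of (A2) form a Volterra equation for $d_n$. Its solution operator is linear and continuous in the supremum norm. Thus $d_n$ has a Gaussian limit whose mean is the function $c$ in (2), and the last row gives the result. ■

*Proof of Theorem 2.* *The inequality in (a).* We may assume $\tau>u_0$. Put $k=\lambda h$, so that $r/k=x_2-x_1^Tc/h$. Equation (3) gives
$$\dot s=\mathbb E(\bar G\,r\dot r/k).$$
Let $D(u)=\mathbb E(\bar Gr^2/k)$. Because $\bar G/k$ is nonincreasing, $\dot D\le2\dot s$. At $u_0$ we have $s=D=Jh>0$. Therefore
$$2s(\tau)\ge D(\tau)=h\,\mathbb E\{\lambda\bar G(x_2-x_1^Tc/h)^2\}\ge J(\tau)h(\tau).$$

*A family of models.* We code $x_2$ as $\pm1$; recoding to $\{0,1\}$ divides both $s$ and $J$ by four. Let $x_2$, $g\sim\mathrm{Bernoulli}(1/2)$ and $z\sim U(-\sqrt3,\sqrt3)$ be independent, and put $\zeta=x_2z$. Group $g=0$ is uncensored and has hazard $\lambda_0$. Group $g=1$ has hazard $\lambda_0(u)m(u)$, with $m$ nondecreasing, and its censoring depends on $x$ only through $\zeta$.

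Now write $k=\lambda_0h$. Given $(g,\zeta)$, the sign $x_2$ is symmetric. The solution of (2) therefore has the form $r=m^gx_2\{k-\xi(u)\zeta\}$. With $q=(k,-\xi)^T$, equation (3) becomes
$$2\binom{\dot s}{0}=\dot q+\Sigma_1(u)\frac{d}{du}(mq),\qquad \Sigma_1=\mathbb E\{\bar G\,(1,\zeta)^T(1,\zeta)\mid g=1\}.\tag{A6}$$

Fix $0<u_1<u_2<\tau_U$ and a smooth positive function $\omega(u,\zeta)$ on $[u_1,u_2]\times[-\sqrt3,\sqrt3]$. For large $M$, specify group 1 as follows.

- Up to $u_1$, take $m=1$. Let $\bar G$ equal one until $u_1-1/M$, and then fall linearly to $\omega(u_1,\zeta)/M$.
- On $[u_1,u_2]$, take $m=e^{M(u-u_1)}$ and $\bar G=\omega/(Mm)$.
- Above $u_2$, keep $m$ and $\bar G$ constant.

For large $M$, $\bar G$ is nonincreasing and the model is regular. Before censoring starts, $s=k$ and $\xi=0$. Both $s$ and $\xi$ change by $O(1/M)$ on $[u_1-1/M,u_1]$.

Put $\Sigma(u)=\mathbb E\{\omega(u,\zeta)(1,\zeta)^T(1,\zeta)\}$. The right side of (A6) equals $\dot q+\Sigma q+\Sigma\dot q/M$ on $[u_1,u_2]$, and $\dot q+\Sigma(u_2)\dot q/M$ above $u_2$.

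We take three successive limits. The first two use the continuous dependence of a linear differential equation on its coefficients.

First let $M\to\infty$, which removes the terms in $1/M$.

Second, fix $N>0$ and a smooth function $\theta(u)\ge1$ with $\theta(u_1)=1$. Choose $\omega$ so that $\omega(u,\zeta)\,d\mathbb P(\zeta)$ tends to a point mass of size $N\theta^2$ at $1/\theta$, uniformly in $u$. Then $\Sigma\to N(\theta,1)^T(\theta,1)$ uniformly, and the limiting equations on $[u_1,u_2]$ are
$$\dot\xi=N(\theta k-\xi),\qquad \xi(u_1)=0,\qquad 2\dot s=\dot k+\theta\dot\xi.$$

Third, let $N\to\infty$. Then $\xi\to\theta k$ boundedly on $(u_1,u_2]$. Integrating by parts, we obtain, uniformly for $\tau\in[u_2,\tau_U]$,
$$2s(\tau)\longrightarrow \tfrac32k(u_1)+k(\tau)+\tfrac12\theta(u_2)^2k(u_2)+\tfrac12\int_{u_1}^{u_2}\theta^2\,dk.\tag{A7}$$
Thus regular models approximate the right side of (A7) arbitrarily well.

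*Part (b).* Choose $u_1<u_2<\tau_a$ so that $k$ fails to be nondecreasing on $(u_1,u_2)$. There is then a smooth $\chi\ge0$, compactly supported in this interval, with $\int\chi\,dk<0$. Take $\theta^2=1+L\chi$. As $L\to\infty$, the right side of (A7) tends to $-\infty$ uniformly on $[\tau_a,\tau_b]$. A large $L$ and a sufficiently close approximation give the required model.

*Sharpness in (a).* Take $\lambda_0=u/h(u)$, so that $k$ is increasing. Let $u_2<\tau$, and let $\theta$ increase from 1 to $\Theta$. Change the construction only by letting $m$ grow by a further factor $M$ on $[u_2,\tau]$. The hypothesis of (a) holds in this model.

Since $\bar G$ is constant on $[u_2,\tau]$, equation (A6) integrates there to
$$2\binom{s(\tau)-s(u_2)}0=q(\tau)-q(u_2)+\Sigma(u_2)\{q(\tau)-q(u_2)/M\}.$$
The same three limits give $\xi(\tau)\to\Theta k(\tau)$, and they add $\Theta^2\{k(\tau)-k(u_2)\}$ to the right side of (A7). They also give
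$$2J(\tau)h(\tau)\longrightarrow k(\tau)\lim_{N\to\infty}\min_c\{1+c^2+N(\Theta-c)^2\}=k(\tau)(1+\Theta^2).$$
As $u_1,u_2\uparrow\tau$, the ratio $s(\tau)/\{J(\tau)h(\tau)\}$ therefore approaches $(5+\Theta^2)/(2+2\Theta^2)$. This tends to $1/2$ as $\Theta\to\infty$. ■

*Proof of Corollary 1.* Sufficiency follows from Theorem 2(a). If $h$ fails to be nondecreasing on $(0,\tau]$, then by continuity it fails on some $[u_1,u_2]\subset(0,\tau)$. Apply Theorem 2(b) with $\tau_a=\tau$ and $\lambda_0(u)=\min(u/u_1,1)$. ■

*Proof of Theorem 3.* *Part (a).* Under condition 2, put
$$k=\lambda_0h,\qquad Q(u)=\min_c\mathbb E\{v\bar G(u,x)(x_2-x_1^Tc)^2\}.$$
Then $r=v(kx_2-x_1^T\xi)$ with $\xi=\lambda_0c$. The first $p$ rows of (3) are weighted normal equations for $\dot\xi$, and the last row gives $\dot s=Q\dot k$. Since $s(u_0)=Q(u_0)k(u_0)$ and $Q$ is nonincreasing,
$$s(\tau)=Q(\tau)k(\tau)-\int_{u_0}^\tau k\,dQ\ge J(\tau)h(\tau).$$
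Under condition 1, equation (2) separates over the strata, and the same argument applies within each.

Under condition 3, the function $r=\lambda h\{x_2-\mathbb E(x_2\mid x_1)\}$ solves the first $p$ rows of (2). The last row gives
$$s=Jh+\mathbb E\int\lambda h\operatorname{var}(x_2\mid x_1)\,dG\ge Jh.$$

*Part (b), Step 1: reduction to two weighted regressions.* Take disjoint closed intervals $I_1<I_2$ in $(0,\tau_*)$, and let $I_3=[\tau_*,1)$. Let $\sigma$ be a positive linear function of $x_1$ with $\max\sigma\le\kappa\min\sigma$.

Set $\lambda=1$ on $I_1$ and $I_3$, and $\lambda=\rho/\sigma$ on $I_2$. Between the intervals, interpolate $1/\lambda$ by smooth convex combinations. Below $I_1$, let $\lambda$ be smooth, free of $x$, and equal to $u$ near zero. The Fisher information for location, $\int_0^1[\partial_u\{(1-u)\lambda\}]^2du$, is then finite.

Let $\bar G$ fall from 1 to $\bar G_1(x)$ on $I_1$, fall to $\bar G_2(x)$ on $I_2$, and be constant elsewhere, where $\inf\bar G_2>0$. This defines a regular model with the first two stated properties.

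For $h\equiv1$, equation (3) forces $\dot c=0$ on each $I_j$, so $r=r_j(x)$ there. The function $r_1$ does not depend on $\rho$. Let $\psi$ and $\phi$ be the residuals of $x_2$ on $x_1$ with weights $\bar G_1/\sigma$ and $\bar G_2$, respectively.

Integrating (3) between $I_1$ and $I_2$ gives $\mathbb E\{x_1\bar G_1(r_2-r_1)\}=0$. Hence $r_2=(\rho\psi+x_1^Td)/\sigma$, with $d$ free of $\rho$. Replacing $x_2$ by $\phi$ in the last row of (2), we find on $[\tau_*,\tau_U]$ that
$$s=\mathbb E\{(1-\bar G_1)r_1\phi\}+\mathbb E\{(\bar G_1-\bar G_2)r_2\phi\}+\mathbb E(\bar G_2\phi^2).$$
This is affine in $\rho$. It is negative for large $\rho$ provided that
$$\mathbb E\{(\bar G_1-\bar G_2)\psi\phi/\sigma\}<0.\tag{A8}$$

*Step 2: opposite residuals on a finite set.* Choose distinct support points $z_0,\dots,z_p$ of $x_1$ that span $\mathbb R^p$. They satisfy a relation $\sum_jv_jz_j=0$, unique up to scale, and the intercept gives $\sum_jv_j=0$.

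Choose $\sigma$ close to one with distinct values at these points. Relabel so that $z_0$ maximizes $\sigma$ among the points with $v_j\ne0$, and normalize $v_0=1$. The point $z_0$ is not a convex combination of the other points with $v_j\neq0$, so $v_j>0$ for some $j\ge1$. The negative $v_j$ therefore sum to less than $-1$, and we can choose $\pi_0,\dots,\pi_p\in(0,1)$ with
$$\pi_*:=-\sum_{j\ge1}v_j\pi_j>1.$$

Let the measure $\nu$ put masses $\nu_j\pi_j$ and $\nu_j(1-\pi_j)$ at $(z_j,1)$ and $(z_j,0)$, where $\nu_j>0$. In the regression of $x_2$ on $x_1$ under $\nu$ with weights $1/\sigma$, the fitted value at $z_0$ is
$$(1-\alpha_\sigma)\pi_0+\alpha_\sigma\pi_*,\qquad \alpha_\sigma=\frac{\sigma(z_0)/\nu_0}{\sum_jv_j^2\sigma(z_j)/\nu_j}.$$
Write $\alpha_1$ for the same quantity with $\sigma\equiv1$. By the choice of $z_0$, we have $\alpha_\sigma>\alpha_1$.

As $\nu_0$ varies, $\alpha_1$ ranges over $(0,1)$. Choose $\nu_0$ so that the unweighted fitted value equals one, and then increase $\nu_0$ slightly. At $(z_0,1)$, the unweighted residual is now positive and the weighted residual is negative. Let $\nu'$ be $\nu$ with a small mass removed at that point. Then (A8) holds with $\nu$ and $\nu'$ in place of $\bar G_1\,d\mathbb P$ and $\bar G_2\,d\mathbb P$.

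*Step 3: the given design.* All $2(p+1)$ points belong to the support of $x$. Take smooth bumps on shrinking neighbourhoods of these points, and add a vanishing positive constant. This gives functions $0<\bar G_2\le\bar G_1\le1$ for which a common multiple of $\bar G_1\,d\mathbb P$ and $\bar G_2\,d\mathbb P$ converges weakly to $\nu$ and $\nu'$. The sign in (A8) is unchanged by a common factor, and its left side is continuous at $(\nu,\nu')$. Hence (A8) holds for a sufficiently close approximation. ■

*Proof of Theorem 4.* *Part (a).* In $P_\gamma$ the censoring distribution is $\gamma G$. For $h\equiv1$, equation (3) shows that $s$ is constant on $[\tau_*,\tau_U]$. This constant is continuous in $\gamma$, positive at $\gamma=0$, and negative at $\gamma=1$. It therefore vanishes for some $\gamma$. Since $s$ is linear in $h$, Theorem 1 gives the claim.

*Parts (b) and (c).* Let $f_\varepsilon$ and $\bar F_\varepsilon$ be the conditional density and survival function of $T$ under $\beta_2\equiv\varepsilon$. We construct a path to which Lemma 1 applies.

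By the implicit function theorem, the equation $\mathbb E[x_1\{R(t_0)-1\}]=0$ has a solution $b(t_0)=\beta_1(t_0)+O(\varepsilon)$. Continue the path by $\mathbb E(x_1\bar G_b\dot R)=0$, that is,
$$\mathbb E\big[x_1x_1^T\{1-\gamma H(y\mid x)\}f_\varepsilon(y\mid x)\big]\,b'(u)=\frac{\mathbb E\big[x_1\{1-\gamma H(y\mid x)\}\bar F_\varepsilon(y\mid x)\big]}{1-u}.\tag{A9}$$
Near the null path, the resulting vector field is Lipschitz in $(u,b,\varepsilon,\gamma)$. At $\varepsilon=0$ the solution is $\beta_1$, for every $\gamma$. For small $\varepsilon$, a unique solution therefore exists on $[t_0,\tau_U]$ and depends continuously on $\gamma$. It has a Lipschitz derivative and satisfies $b-\beta_1=O(\varepsilon)$ in $C^1$, uniformly in $\gamma$.

In particular, the curves $y(\cdot)$ are increasing, and (C3) holds for $G_b$ with a slightly smaller $u_0>t_1$. By (A1), $\mathbb E\{x_1\eta(t)\}=0$ for all $t$. Thus Lemma 1 applies.

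Put $s_\varepsilon(t)=\mathbb E\{x_2\eta(t)\}$. Uniformly in $t$, $x$ and $\gamma$,
$$\dot R=O(\varepsilon),\qquad G_b=\gamma G+O(\varepsilon),\qquad R-1=\lambda\{\varepsilon x_2-x_1^T(b-\beta_1)\}+O(\varepsilon^2).$$
In the last expression of (A1), replace $G_b$ by $\gamma G$ at a cost of $O(\varepsilon^2)$, and integrate by parts. It follows that $(b-\beta_1)/\varepsilon$ and $s_\varepsilon/\varepsilon$ solve (2), for $P_\gamma$ and $h\equiv1$, up to $O(\varepsilon)$. Gronwall's inequality gives
$$s_\varepsilon=\varepsilon s+O(\varepsilon^2).$$
For small $\varepsilon>0$, the value $s_\varepsilon(\tau_a)$ is thus positive at $\gamma=0$ and negative at $\gamma=1$. By continuity it is zero at some $\gamma\in(0,1)$.

For $u\in[\tau_a,\tau_U]$ and small $\varepsilon$, the point $y(u)$ lies where $T$ has a constant hazard, of the form $1/(x_1^T\vartheta)$. The choice $b'(u)=\vartheta/(1-u)$ gives $\dot R(u,x)=0$ for every $x$, so it is the solution of (A9) there. By (A1), $s_\varepsilon$ is exactly constant on $[\tau_a,\tau_U]$.

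Finally, (A2) and (A5) show that $S(\tau)-\sqrt n(1-\tau)s_\varepsilon(\tau)$ converges weakly to a centred Gaussian process with continuous paths. Taking $\gamma=1$ proves (c). Taking the $\gamma$ at which $s_\varepsilon(\tau_a)=0$ proves the convergence in (b).

A centred Gaussian law on $C[\tau_a,\tau_b]$ gives positive probability to every ball about zero. Hence $\liminf_n\mathbb P(\mathcal T_j<c_0)>0$ for $j=1,2$ and every $c_0>0$, which proves the statement about power. ■
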